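\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

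\title{Numerical range and VARMA order of sampled\\ multivariate CARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a $d$-dimensional MCARMA$(p,q)$ process with finite second moments has to be sampled in order to be a weak VARMA$(p,p-1)$ process. For $d,p\geq 2$ the latent roots do not decide this. For every sampling distance $h$ and any $pd$ distinct negative latent roots, there is a model whose least causal autoregressive order is $pd-d+1$. We show that the order is controlled by the largest imaginary part $\omega$ in the numerical range of the autoregressive polynomial: if $h\omega<k\pi/2$ with $k\in\N$, it is at most $pd-(d-1)\lceil p/k\rceil$. In particular, sampling faster than twice the Nyquist rate, $h\omega<\pi/2$, always gives a VARMA$(p,p-1)$ process. In every dimension $d\geq2$, no constant larger than $\pi/2$ has this property for all $p$. The Nyquist condition $h\omega<\pi$ itself is sufficient if and only if $d=1$ or $p\leq2$. Under this condition the largest possible order for odd $p$ is exactly $pd-(d-1)(p+1)/2$.
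\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62M10; Secondary 15A60, 47A56, 60G10.

\smallskip
\noindent\emph{Keywords:} matrix polynomial, MCARMA process, numerical range, Nyquist rate, observability index, right solvent, sampling, VARMA process.

\section{Introduction}

Multivariate continuous-time ARMA (MCARMA) processes describe dependent time series which evolve continuously, although they are usually recorded on a grid. Let $L$ be an $\R^m$-valued L\'evy process and $p>q\geq0$ be integers. A $d$-dimensional MCARMA$(p,q)$ process $Y$ solves the formal equation $A(D)Y(t)=B(D)DL(t)$, where $D=\dif/\dif t$ and
\begin{equation}\label{pol}
A(\lambda)=I_d\lambda^p+A_1\lambda^{p-1}+\ldots+A_p,\qquad B(\lambda)=B_0\lambda^q+\ldots+B_q
\end{equation}
have coefficients in $\R^{d\times d}$ and $\R^{d\times m}$, respectively. Following Marquardt and Stelzer \cite{MS}, this means
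\begin{equation}\label{ss}
Y(t)=C^*X(t),\qquad \dif X(t)=A^*X(t)\,\dif t+B^*\,\dif L(t),
\end{equation}
where
\[
A^*=\begin{pmatrix}0&I_d&&\\ &\ddots&\ddots&\\ &&0&I_d\\ -A_p&\cdots&-A_2&-A_1\end{pmatrix},\qquad C^*=(I_d,0,\ldots,0),
\]
and $B^*\in\R^{pd\times m}$ is determined by $C^*(\lambda I_{pd}-A^*)^{-1}B^*=A(\lambda)^{-1}B(\lambda)$. For $h>0$ we write $Y^{(h)}_n:=Y(nh)$ for the sampled process.

For $d=1$ and finite second moments, $Y^{(h)}$ is a weak ARMA$(p,p-1)$ process for every $h$ (see Brockwell, Davis and Yang \cite[Proposition 3]{BDY}). In higher dimensions three results are available. Schlemm and Stelzer \cite[Theorem 4.2]{SS} obtain a VARMA$(pd,pd-1)$ representation for stationary models with distinct latent roots. Chambers and Thornton \cite[Corollary 1]{CT} obtain the orders $(p,p-1)$ under rank conditions on blocks of a matrix exponential, which have to be checked for the given $h$. Fasen-Hartmann and Scholz \cite{FS} decompose $Y$ into $p$ Ornstein-Uhlenbeck processes by means of a complete set of regular right solvents $R_1,\ldots,R_p$ of $A(\lambda)$. In \cite[Theorem 3.8]{FS} they construct from this a VARMA$(p,p-1)$ representation, for arbitrary $h$, by inverting the block Vandermonde matrix of $\e^{-hR_1},\ldots,\e^{-hR_p}$.

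Our starting point is that this matrix can be singular even if the latent roots are real and distinct, so that the last result needs an additional hypothesis (Example \ref{ex}). For $d,p\geq2$, any $h$ and any $pd$ distinct negative latent roots, the least autoregressive order of a causal representation can be $pd-d+1$ (Theorem \ref{thm:spec}). For a fixed model such values of $h$ are isolated, but the autoregressive coefficients diverge as $h$ approaches one of them. This raises the question of which property of $A(\lambda)$, if not the location of its latent roots, tells us that the sampling is fast enough.

The aim of this paper is to answer this question in terms of the \emph{bandwidth}
\[
\omega(A):=\max\{|\im\lambda| :\ x^{\Hh}A(\lambda)x=0\text{ for some }x\in\C^d\setminus\{0\}\},
\]
where $\Hh$ denotes the conjugate transpose. For $d=1$ this is the highest frequency of the model, and $h\omega(A)<\pi$ is the Nyquist condition. We prove in Theorem \ref{thm:main} that $Y^{(h)}$ is a weak VARMA$(\nu,\nu-1)$ process with
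\begin{equation}\label{intro}
\nu\leq pd-(d-1)\lceil p/k\rceil\qquad\text{whenever}\qquad h\omega(A)<k\pi/2,\quad k\in\N.
\end{equation}
No solvents, no stationarity and no assumption on multiplicities are needed. For $k=1$ we get the orders $(p,p-1)$. If the numerical range of $A(\lambda)$ is real, as for overdamped systems, this applies to every $h$.

The condition for $k=1$ is stronger than the Nyquist condition by a factor two, and the larger part of the paper shows that this factor cannot be removed. Let $d\geq2$. The Nyquist condition is sufficient for $p=2$ (Proposition \ref{prop:two}), but for no $p\geq3$. For odd $p$ the bound \eqref{intro} with $k=2$ is attained (Theorem \ref{thm:nyq}). Finally, for every $c>\pi/2$ and all large $p$ there is a stationary model with $h\omega(A)<c$ which has no causal representation of autoregressive order $p$ (Theorem \ref{thm:sharp}).

The order $\nu$ is the observability index of the sampled system. Its connection with VARMA representations is standard (see Kailath \cite{Kai} and Hannan and Deistler \cite{HD}). The preservation of observability under sampling goes back to Kalman, Ho and Narendra \cite{KHN}, and indices of sampled systems are studied by Hagiwara and Araki \cite{HA}. The work closest to our method is that of Markus and Matsaev \cite{MM75} (see also Markus \cite{Mar}), who factorize holomorphic operator functions whose numerical range avoids a circle. After the substitution $z=\e^{h\lambda}$, the case $k=1$ of \eqref{intro} is essentially an instance of their theorem. We give a direct proof which covers all $k$. They also showed that factorization can fail on every non-circular contour \cite{MM94}. This suggests Theorem \ref{thm:sharp} but does not give it, because our examples have to be polynomials in $\lambda$ whose numerical range avoids two whole half-planes. To our knowledge, the bounds for $k\geq2$ and the sharpness results are new.

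The paper is organized as follows. Section \ref{sec:pre} collects facts on observability indices, numerical ranges and simple eigenvalues. Section \ref{sec:res} contains the results and their proofs.

\section{Preliminaries}\label{sec:pre}

In this section $A(\lambda)$ is a monic $d\times d$ matrix polynomial of degree $p$ whose coefficients may be complex. Its \emph{latent roots} are the zeros of $\det A(\lambda)$. They form the set $\sigma(A)$, which is also the spectrum of $A^*$. We call $A(\lambda)$ \emph{stable} if all latent roots have negative real part.

\begin{definition}
Let $h>0$, and for $n\geq1$ let $O_n\in\C^{nd\times pd}$ be the matrix with block rows $C^*\e^{jhA^*}$, $j=0,\ldots,n-1$.
\begin{itemize}
\item[(a)] The largest and the smallest \emph{observability index} are
\[
\nu(A,h):=\min\{n\geq1:\rk O_{n+1}=\rk O_n\},\qquad \mu(A,h):=\max\{n\geq1:\rk O_n=nd\}.
\]
\item[(b)] A polynomial $P(z)=\sum_jP_jz^j$ with $P_j\in\C^{1\times d}$ is a \emph{relation} if $\sum_jP_jC^*\e^{jhA^*}=0$.
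\item[(c)] The distance $h$ is \emph{alias-free} if $\lambda\mapsto\e^{h\lambda}$ is injective on $\sigma(A)$.
\end{itemize}
\end{definition}

The relations form a module over $\C[z]$. The next lemma is elementary systems theory, and we prove it for completeness.

\begin{lemma}\label{lem:ind}
Write $\nu=\nu(A,h)$ and $\mu=\mu(A,h)$.
\begin{itemize}
\item[(a)] $P$ is a relation if and only if $P(\e^{h\lambda})A(\lambda)^{-1}$ is an entire function.
\item[(b)] $\mu$ is the least degree of a non-zero relation, and $\nu$ is the least degree of a monic $d\times d$ polynomial whose rows are relations. If $A(\lambda)$ is real, both minima are attained by real polynomials.
\item[(c)] $\nu\leq pd-(d-1)\mu\leq pd-d+1$.
\item[(d)] Let $h$ be alias-free. Then $\rk O_\nu=pd$, and hence $\nu\geq p$. If there are $l$ relations of degree at most $n\leq p$ which are linearly independent over $\C[z]$, then $(d-l)\nu\geq pd-ln$.
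\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $A(\lambda)^{-1}=C^*(\lambda I_{pd}-A^*)^{-1}E^*$ with $E^*=(0,\ldots,0,I_d)^{\T}$, and the functions $(\e^{jh\lambda}I_{pd}-\e^{jhA^*})(\lambda I_{pd}-A^*)^{-1}$ are entire. Thus $P(\e^{h\lambda})A(\lambda)^{-1}$ differs by an entire function from $x(\lambda I_{pd}-A^*)^{-1}E^*$, where $x=\sum_jP_jC^*\e^{jhA^*}$. This rational function vanishes at infinity, so it is entire only if it is zero. Since $[E^*,A^*E^*,\ldots,(A^*)^{p-1}E^*]$ is non-singular, this means $x=0$.

(b) Relations of degree less than $n$ correspond to vectors in the left kernel of $O_n$. Moreover, $\rk O_{n+1}=\rk O_n$ says that the rows of $C^*\e^{nhA^*}$ lie in the row space of $O_n$.

(c) The ranks increase strictly up to $n=\nu$, and $1\leq\mu\leq\nu$. Hence $pd\geq\rk O_\nu\geq\mu d+\nu-\mu$.

(d) The row space of $O_\nu$ is invariant under right multiplication by $\e^{hA^*}$. As $h$ is alias-free, $A^*$ is a polynomial in $\e^{hA^*}$. Therefore the row space contains the rows of $C^*(A^*)^j$, $0\leq j<p$, which are the rows of $I_{pd}$. Multiplying the $l$ relations by $z^j$, $0\leq j<\nu-n$, gives $l(\nu-n)$ independent vectors in the left kernel of $O_\nu$. So $pd\leq\nu d-l(\nu-n)$.
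\end{proof}

\begin{definition}
The \emph{numerical range} of $A(\lambda)$ (cf.\ Li and Rodman \cite{LR}) is
\[
W(A):=\{\lambda\in\C:\ x^{\Hh}A(\lambda)x=0\text{ for some }x\in\C^d\setminus\{0\}\},
\]
and the \emph{bandwidth} is $\omega(A):=\max\{|\im\lambda|:\lambda\in W(A)\}$.
\end{definition}

The set $W(A)$ is compact and contains $\sigma(A)$. In particular, $h$ is alias-free if $h\omega(A)<\pi$. By the Toeplitz-Hausdorff theorem the set $\{x^{\Hh}A(\lambda)x:\|x\|=1\}$ is convex for each $\lambda$. Consequently,
\begin{equation}\label{TH}
x^{\Hh}A(\lambda)x\cdot\overline{y^{\Hh}A(\lambda)y}\notin(-\infty,0)\qquad\text{for }\lambda\notin W(A),\ x,y\in\C^d.
\end{equation}

It is convenient to construct examples in complex coordinates. Let $J$ be the permutation matrix which reverses the order of the $d$ coordinates. For a matrix function $Z$ put $Z^\natural(\lambda):=J\,\overline{Z(\bar\lambda)}\,J$.

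\begin{lemma}\label{lem:norm}
Let $h>0$, $s\in\R$, $U$ be unitary and $\widetilde A(\lambda):=h^{-p}U^{\Hh}A(h\lambda+s)U$. Then
\[
\nu(\widetilde A,h)=\nu(A,1),\qquad \mu(\widetilde A,h)=\mu(A,1),\qquad h\omega(\widetilde A)=\omega(A).
\]
If $A^\natural=A$, then $U$ and $s$ can be chosen such that $\widetilde A(\lambda)$ is real and stable.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ind}(a), $P(z)\mapsto P(\e^sz)U$ maps the relations of $(A,1)$ onto those of $(\widetilde A,h)$. Further, $W(\widetilde A)=(W(A)-s)/h$. For the last claim take $s$ large and $U=\frac12((1+i)I_d+(1-i)J)$, which is unitary and satisfies $\overline U=JU$.
\end{proof}

Finally, we recall three facts from operator theory. An eigenvalue of a bounded operator is called \emph{simple} if it is isolated in the spectrum and has algebraic multiplicity one. Part (a) below is Jentzsch's theorem (see Reed and Simon \cite[Section XIII.12]{RS}), part (b) is the usual commutation property of spectra, and (c) is in Kato \cite[Section IV.3.5]{Kato}.

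\begin{lemma}\label{lem:op}\mbox{}
\begin{itemize}
\item[(a)] The norm of a positive semi-definite Hilbert-Schmidt operator on $L^2(\R)$ with strictly positive kernel is a simple eigenvalue.
\item[(b)] For bounded operators $V_1:\mathcal H_1\to\mathcal H_2$ and $V_2:\mathcal H_2\to\mathcal H_1$, the products $V_1V_2$ and $V_2V_1$ have the same non-zero simple eigenvalues.
\item[(c)] Let $K_n\to K$ in norm and let $\tau$ be a simple eigenvalue of $K$. Then every sufficiently small disc with center $\tau$ contains, for large $n$, exactly one point of the spectrum of $K_n$, and this point is a simple eigenvalue.
\end{itemize}
\end{lemma}

\section{Results}\label{sec:res}

All statements of this section are made under the following assumption.

\begin{assumptionA}
$A(\lambda)$ and $B(\lambda)$ are as in \eqref{pol} with real coefficients, and $L(1)$ has mean zero and finite covariance matrix $\Sigma_L$.
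\end{assumptionA}

A \emph{weak VARMA$(r,s)$ representation} of $Y^{(h)}$ is an equation
\[
\Phi(\mathsf B)Y_n^{(h)}=\Theta(\mathsf B)\epsilon_n,\qquad n\geq r.
\]
Here $\mathsf B$ is the backshift operator, $(\epsilon_n)$ is a weak white noise whose covariance matrix may be singular, and $\Phi,\Theta$ are $d\times d$ polynomials of degrees at most $r,s$ with $\Phi(0)=\Theta(0)=I_d$. If $A(\lambda)$ is stable, then \eqref{ss} has a stationary solution on $\R$. A representation of this solution is \emph{causal} if it holds for all $n\in\Z$ and $\det\Phi(z)\neq0$ for $|z|\leq1$. We first record, by standard arguments, that $\nu(A,h)$ is the autoregressive order.

\begin{proposition}\label{prop:order}
Let $\nu=\nu(A,h)$.
\begin{itemize}
\item[(a)] For every solution $Y$ of \eqref{ss}, $Y^{(h)}$ has a real weak VARMA$(\nu,\nu-1)$ representation. If $A(\lambda)$ is stable and $Y$ is stationary, the representation can be chosen causal.
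\item[(b)] Let $A(\lambda)$ be stable, $Y$ be stationary, $h$ be alias-free and
\begin{equation}\label{nd}
\det\big(B(\lambda)\Sigma_LB(-\lambda)^{\T}\big)\neq0\qquad\text{for }\lambda\in\sigma(A).
\end{equation}
Then every causal weak VARMA$(r,s)$ representation of $Y^{(h)}$ has $r\geq\nu$, regardless of $s$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\chi$ be the characteristic polynomial of $\e^{hA^*}$. The module of real relations contains the rows of $\chi(z)I_d$, so it is free of rank $d$. Let the rows of $\Psi(z)$ be a row-reduced basis, with degrees $n_1,\ldots,n_d$ and non-singular matrix $\Psi_{\rm top}$ of leading row coefficients (see \cite[Section 6.3]{Kai}). Then $\det\Psi$ divides $\chi^d$. A relation of degree at most $\nu$ is a combination of basis rows of degree at most $\nu$. By Lemma \ref{lem:ind}(b) there are $d$ independent relations of this kind, so all $n_j\leq\nu$. Put
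\[
\Phi(z):=\Psi_{\rm top}^{-1}\diag(z^{n_1},\ldots,z^{n_d})\Psi(1/z)=\sum_{j=0}^{\nu}\Phi_jz^j.
\]
Then $\Phi_0=I_d$, the zeros of $\det\Phi$ lie in $\{\e^{-h\lambda}:\lambda\in\sigma(A)\}$, and
\begin{equation}\label{phi}
\sum_{j=0}^\nu\Phi_jC^*\e^{(\nu-j)hA^*}=0.
\end{equation}
Insert $X(t)=\e^{(t-t_0)A^*}X(t_0)+\int_{t_0}^t\e^{(t-u)A^*}B^*\,\dif L(u)$ with $t_0=(n-\nu)h$ into $\Phi(\mathsf B)Y_n^{(h)}$. The state $X(t_0)$ cancels by \eqref{phi}. What remains is $\int_{(n-\nu)h}^{nh}\psi(nh-u)\,\dif L(u)$ with a bounded deterministic function $\psi$. This sequence is centered, stationary and uncorrelated at lags $\geq\nu$. Its Wold decomposition is therefore a moving average of order at most $\nu-1$.

(b) The function $\Xi(\lambda):=B(\lambda)\Sigma_LB(-\lambda)^{\T}(A(-\lambda)^{\T})^{-1}$ is holomorphic on the closed left half-plane and invertible on $\sigma(A)$. The spectral density of $Y$ is $(2\pi)^{-1}A(iu)^{-1}\Xi(iu)$. Hence, for $t\geq0$, the autocovariance $\gamma(t)=\Cov(Y(t),Y(0))$ is the sum of the residues of $\e^{t\lambda}A(\lambda)^{-1}\Xi(\lambda)$ over $\sigma(A)$.

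A causal representation gives $\sum_{j=0}^r\Phi_j\gamma((n-j)h)=0$ for $n>s$. With the monic polynomial $\Psi(z):=z^r\Phi(1/z)$, the residues of
\[
\varphi(\lambda)\Psi(\e^{h\lambda})A(\lambda)^{-1}\Xi(\lambda)
\]
over $\sigma(A)$ thus sum to zero for every $\varphi$ in the linear span of $\{\e^{nh\lambda}:n>s\}$. Since $h$ is alias-free, Hermite interpolation allows us to prescribe the values and finitely many derivatives of $\varphi$ on $\sigma(A)$. So $\Psi(\e^{h\lambda})A(\lambda)^{-1}$ has no poles, and $r\geq\nu$ by Lemma \ref{lem:ind}(a),(b).
\end{proof}

Condition \eqref{nd} holds if $m=d$, $\Sigma_L$ is non-singular and $B(\lambda)=b(\lambda)I_d$, where the scalar polynomial $b$ has no zeros in $\pm\sigma(A)$. For each of the stable polynomials constructed below and each $q<p$, we thus obtain an MCARMA$(p,q)$ process whose least causal autoregressive order is exactly $\nu(A,h)$. We begin by showing that the general bound in Lemma \ref{lem:ind}(c) cannot be improved even if all latent roots are real.

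\begin{theorem}\label{thm:spec}
Let $d,p\geq2$, $h>0$, and let $\lambda_1,\ldots,\lambda_{pd}$ be distinct negative numbers. Then there is a polynomial $A(\lambda)$ with these latent roots and $\nu(A,h)=pd-d+1$.
\end{theorem}

\begin{proof}
Put $z_j=\e^{h\lambda_j}$ and $v_j=(1,z_j,\ldots,z_j^{d-1})^{\T}$. Let $T\in\R^{pd\times pd}$ have the columns $(v_j^{\T},\lambda_jv_j^{\T},\ldots,\lambda_j^{p-1}v_j^{\T})^{\T}$. A non-zero vector in the left kernel of $T$ would give a non-zero function $\sum_{l=0}^{d-1}c_l(\lambda)\e^{lh\lambda}$, with real polynomials $c_l$ of degree less than $p$, which has $pd$ real zeros. This is impossible by Rolle's theorem (see \cite[Part V, Problem 75]{PS}). So we may define
\[
[A_p,\ldots,A_1]:=-[\lambda_1^pv_1,\ldots,\lambda_{pd}^pv_{pd}]\,T^{-1}.
\]
Then $A^*T=T\diag(\lambda_1,\ldots,\lambda_{pd})$. Up to repetitions, the rows of $O_nT$ are $(z_1^l,\ldots,z_{pd}^l)$ for $l=0,\ldots,n+d-2$. Hence $\rk O_n=\min(n+d-1,pd)$.
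\end{proof}

\begin{example}\label{ex}
The polynomial
\[
A(\lambda)=I_2\lambda^2+\begin{pmatrix}-5&-12\\6&15\end{pmatrix}\lambda+\begin{pmatrix}-6&-48\\6&44\end{pmatrix}
\]
satisfies $A(-j)v_j=0$ for $v_1=(1,0)^{\T}$, $v_2=(3,1)^{\T}$, $v_3=(2,3)^{\T}$, $v_4=(0,1)^{\T}$. The solution
\[
y(t)=\e^{-t}v_1-\e^{-2t}v_2+\e^{-3t}v_3-2\e^{-4t}v_4=(1-\e^{-t})(1-2\e^{-t})\begin{pmatrix}\e^{-t}\\-\e^{-2t}\end{pmatrix}
\]
of $A(D)y=0$ vanishes at $0$ and at $h=\log2$. So $O_2$ is singular, and $\nu(A,h)=3$ by Lemma \ref{lem:ind}(c),(d). For $B(\lambda)=\Sigma_L=I_2$, the sampled stationary process has no causal VARMA$(2,s)$ representation for any $s$.
\end{example}

\begin{remark}\label{rem:V}
A right solvent of $A(\lambda)$ is a matrix $R$ with $R^p+A_1R^{p-1}+\ldots+A_p=0$. In the setting of \cite{FS} there are right solvents whose block Vandermonde matrix $V(R_1,\ldots,R_p)=(R_l^{j-1})_{j,l=1}^p$ is non-singular, and then
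\[
O_p\,V(R_1,\ldots,R_p)=V(\e^{hR_1},\ldots,\e^{hR_p}).
\]
Reversing the block rows and rescaling the block columns shows that $V(\e^{-hR_1},\ldots,\e^{-hR_p})$ is non-singular if and only if $O_p$ is. In Example \ref{ex} the pairs $v_1,v_2$ and $v_3,v_4$ are eigenbases of two right solvents with disjoint spectra, and the assumptions of \cite{FS} are satisfied. Thus the non-singularity of $O_p$ has to be added to the hypotheses of \cite[Theorem 3.8]{FS}. The Ornstein-Uhlenbeck decomposition in that paper is not affected.
\end{remark}

We now bound the order in terms of the bandwidth.

\begin{theorem}\label{thm:main}
Let $k\in\N$ and $h\omega(A)<k\pi/2$. Then
\[
\mu(A,h)\geq\lceil p/k\rceil\qquad\text{and}\qquad\nu(A,h)\leq pd-(d-1)\lceil p/k\rceil.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:norm} we may take $h=1$. Let $P(z)=\sum_{j=0}^nP_jz^j$ be a real relation with $P_n\neq0$. By Lemma \ref{lem:ind}(b),(c) it is enough to show that $kn\geq p$. Let $a(\lambda)$ be the upper left entry of $A(\lambda)$, and define the entire functions
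\[
g(\lambda):=P(\e^\lambda)A(\lambda)^{-1},\qquad u(\lambda):=a(\lambda)\,g(\lambda)\,P\big((-1)^k\e^\lambda\big)^{\T}.
\]
The strip $S:=\{|\im\lambda|<k\pi/2\}$ contains $W(A)$. On $\partial S$ we have $(-1)^k\e^\lambda=\overline{\e^\lambda}$, so the last factor of $u$ equals $P(\e^\lambda)^{\Hh}=A(\lambda)^{\Hh}g(\lambda)^{\Hh}$. By \eqref{TH},
\begin{equation}\label{u1}
u(\lambda)=a(\lambda)\,\overline{g(\lambda)A(\lambda)g(\lambda)^{\Hh}}\notin(-\infty,0),\qquad\lambda\in\partial S.
\end{equation}
Since $a(\lambda)A(\lambda)^{-1}\to I_d$ as $|\lambda|\to\infty$, we have, uniformly in the closed strip,
\begin{equation}\label{u2}
\lim_{\re\lambda\to-\infty}u(\lambda)=\|P_0\|^2,\qquad \lim_{\re\lambda\to\infty}(-1)^{kn}\e^{-2n\lambda}u(\lambda)=\|P_n\|^2>0.
\end{equation}
The $p$ zeros of $a$ lie in $W(A)$. So $u\not\equiv0$ has at least $p$ zeros in $S$, counted with multiplicity. By Rouch\'e's theorem the same holds for $u+\eps$ if $\eps>0$ is small.

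We count the zeros of $u+\eps$ in the rectangle $S\cap\{|\re\lambda|<t\}$ as $t\to\infty$. Note that $n\geq\mu(A,1)\geq1$. By \eqref{u1} and \eqref{u2}, $u+\eps$ avoids $(-\infty,0]$ on the upper, the left and the lower side. The change of its argument along these three sides is therefore the difference of the principal arguments at the two right corners. Both tend to zero, because $(-1)^{kn}\e^{2n\lambda}>0$ on $\partial S$. Along the right side the change of argument tends to $2n\cdot k\pi$ by \eqref{u2}. Hence $u+\eps$ has exactly $kn$ zeros in $S$, and $kn\geq p$.
\end{proof}

\begin{corollary}\label{cor}
Let $h\omega(A)<\pi/2$. Then $O_p$ is non-singular, and for every solution $Y$ of \eqref{ss} the process $Y^{(h)}$ has a weak VARMA$(p,p-1)$ representation with
\begin{equation}\label{coef}
\Phi(z)=I_d+\Phi_1z+\ldots+\Phi_pz^p,\qquad[\Phi_p,\ldots,\Phi_1]=-C^*\e^{phA^*}O_p^{-1}.
\end{equation}
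It is causal if $A(\lambda)$ is stable and $Y$ is stationary. If $R$ is a right solvent of $A(\lambda)$, then $I_d+\sum_{j=1}^p\Phi_j\e^{-jhR}=0$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $k=1$ gives $\mu(A,h)=\nu(A,h)=p$. Apply Proposition \ref{prop:order}(a) and solve \eqref{phi}. For the last claim multiply \eqref{phi} from the right by the block column with entries $I_d,R,\ldots,R^{p-1}$, and then by $\e^{-phR}$.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] If $x^{\Hh}A(\lambda)x$ has only real zeros for every $x\neq0$, then $A(\lambda)$ is called weakly hyperbolic. In this case $\omega(A)=0$ and Corollary \ref{cor} holds for all $h>0$. For $p=2$ and symmetric coefficients,
\[
\omega(A)^2=\max_{\|x\|=1}\big(x^{\Hh}A_2x-\tfrac14(x^{\Hh}A_1x)^2\big)^+,
\]
which vanishes for overdamped systems. In general, the triangle inequality gives $\omega(A)\leq2\max_j\|A_j\|^{1/j}$ in the spectral norm.
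\item[(b)] As $\det O_p$ is an entire function of $h$ and does not vanish for small $h>0$, its zeros are isolated. If $h$ tends to an alias-free zero $h_0>0$, then the norm of $[\Phi_p,\ldots,\Phi_1]$ in \eqref{coef} tends to infinity. Otherwise a limit point would give $\nu(A,h_0)\leq p$, contrary to Lemma \ref{lem:ind}(d).
\end{itemize}
\end{remark}

It remains to see whether the Nyquist condition $h\omega(A)<\pi$ would have been enough. For second order models it is.

\begin{proposition}\label{prop:two}
For $p=2$ the conclusions of Corollary \ref{cor} hold whenever $h\omega(A)<\pi$.
\end{proposition}

\begin{proof}
Let $h=1$. We have to show that $O_2$ is non-singular. For a unit vector $x\in\C^d$ write $a_x(\lambda):=x^{\Hh}A(\lambda)x=(\lambda-\alpha_1)(\lambda-\alpha_2)$, where $|\im\alpha_j|<\pi$. The function
\[
\vartheta(x,s):=\arg(s+i\pi-\alpha_1)+\arg(s+i\pi-\alpha_2)\in(0,2\pi),\qquad s\in\R,
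\]
is continuous. Uniformly in $x$, it tends to $0$ as $s\to\infty$ and to $2\pi$ as $s\to-\infty$. For fixed $s$ its range is a compact interval, whose length is less than $\pi$ by \eqref{TH}. Choose $s$ such that the midpoint of this interval is $\pi$. Then $\re a_x(s+i\pi)<0$ for all $x$. Since $A(\lambda)$ is real, also $\re a_x(s-i\pi)=\re a_{\bar x}(s+i\pi)<0$. Now $t\mapsto\re a_x(s+it)$ is a concave parabola with vertex at $\frac12\im(\alpha_1+\alpha_2)\in(-\pi,\pi)$. Therefore
\begin{equation}\label{neg}
\re x^{\Hh}A(s+it)x<0\qquad\text{for }|t|\geq\pi,\ x\neq0.
\end{equation}

Let $A(D)y=0$ and $y(0)=y(1)=0$. Then $w(t):=\e^{-st}y(t)$ solves $w''+A'(s)w'+A(s)w=0$. Let $w_n$ be its coefficients in the orthonormal basis $\{\e^{i\pi nt}:n\text{ odd}\}$ of $L^2(0,1)$. Because $w$ vanishes at both end points, $w'$ has the coefficients $i\pi nw_n$. Integration by parts and Parseval's identity give
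\[
0=\int_0^1\big(-\|w'\|^2+w^{\Hh}A'(s)w'+w^{\Hh}A(s)w\big)\,\dif t=\sum_{n\text{ odd}}w_n^{\Hh}A(s+i\pi n)w_n.
\]
By \eqref{neg} all $w_n$ vanish. Hence $y=0$, and the kernel of $O_2$ is trivial.
\end{proof}

From $p=3$ on, the Nyquist condition allows the order to grow linearly with the dimension.

\begin{theorem}\label{thm:nyq}
Let $d\geq2$, $p\geq3$ and $h>0$. Then there is a stable $A(\lambda)$ with $h\omega(A)<\pi$ and
\[
\nu(A,h)\geq pd-(d-1)(\lfloor p/2\rfloor+1)>p.
\]
In particular, for odd $p$ the bound of Theorem \ref{thm:main} with $k=2$ is attained.
\end{theorem}

\begin{proof}
Let $h=1$. By Lemmas \ref{lem:ind}(d) and \ref{lem:norm} it suffices to find a complex monic $A=A^\natural$ with $\omega(A)<\pi$ which has $d-1$ independent relations of degree at most $\lfloor p/2\rfloor+1$. We may assume that $p=2r+1$ with $r\geq1$. Indeed, an example of degree $2r+2$ is obtained on multiplying $A(\lambda)$ by $\lambda$ and the relations by $z-1$. We will place all but $d$ latent roots at the two points
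\[
\lambda_\pm:=\pm i(\pi-\eps),\qquad\text{with}\quad z_\pm:=\e^{\lambda_\pm},
\]
where $\eps>0$ is small.

\emph{Step 1: The local data.} For $j=1,\ldots,d$ let $\beta_j:=\pi\tanh(4j-2d-2)$, so that $\beta_{d+1-j}=-\beta_j$. Define
\[
\Lambda(\lambda):=\diag(\lambda-i\beta_j),\quad\Delta(z):=\diag\Big((\pi^2-\beta_j^2)^{1/4}\,\frac{\e^{i\beta_j}-z}{\e^{i\beta_j}+1}\Big),\quad E(\lambda):=\Delta(\e^\lambda)\Lambda(\lambda)^{-1}.
\]
The function $E$ is entire, and $E_\pm:=E(\pm i\pi)$ is invertible. Let $N_+$ be the $d\times d$ matrix with ones in all positions below the diagonal and zeros elsewhere, and let $N_-:=N_+^{\T}$. Put
\[
\Psi_\pm(z):=(z-z_\pm)^r(I_d+N_\pm)-(z-z_\mp)^rN_\pm,\qquad M_\pm(\lambda):=\frac{\Psi_\pm(\e^\lambda)E(\lambda)}{(\e^\lambda-z_\pm)^r}.
\]
Then $\det M_\pm=\det E$, $M_\pm^\natural=M_\mp$ and $\Lambda^\natural=\Lambda$. With $\mathbf 1=(1,\ldots,1)^{\T}$ we have
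\begin{equation}\label{rank1}
\Psi_+(z)-\Psi_-(z)=\big((z-z_+)^r-(z-z_-)^r\big)\mathbf 1\mathbf 1^{\T}.
\end{equation}
Since $z_\mp/z_\pm=\e^{\pm2i\eps}$, we obtain as $\eps\to0$, uniformly on $|\zeta|=1$,
\[
M_\pm(\lambda_\pm+\eps\zeta)^{-1}\to Q_\pm(\zeta):=E_\pm^{-1}\big(I_d+\varphi_\pm(\zeta)N_\pm\big)^{-1},\qquad\varphi_\pm(\zeta):=1-(1\mp2i/\zeta)^r.
\]
As $N_\pm$ is nilpotent, both $Q_\pm$ and $Q_\pm^{-1}$ are polynomials in $1/\zeta$.

\emph{Step 2: The polynomial $A(\lambda)$.} In the space of square integrable $d\times d$ matrix functions on the unit circle, let $\mathcal P$ be the orthogonal projection onto the subspace $H^2_-$ of series in $\zeta^{-1},\zeta^{-2},\ldots$ Elements of $H^2_-$ are holomorphic on $|\zeta|>1$. We look for $X_\pm\in H_-^2$ such that
\[
G(\lambda):=I_d+X_+\Big(\frac{\lambda-\lambda_+}{\eps}\Big)+X_-\Big(\frac{\lambda-\lambda_-}{\eps}\Big)
\]
satisfies the two equations
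\begin{equation}\label{sys}
\mathcal P\big[(GM_\pm^{-1})(\lambda_\pm+\eps\zeta)\big]=0.
\end{equation}
On the disc $|\lambda-\lambda_\pm|\leq\eps$, the term of $G$ which contains $X_\mp$ is holomorphic and of size $O(\eps)\|X_\mp\|_{L^2}$. Hence, as $\eps\to0$, the operator and the right-hand side of the linear system \eqref{sys} converge in norm to those of $X_\pm Q_\pm=-\mathcal PQ_\pm$. Multiplication by $Q_\pm$ is invertible on $H^2_-$, and the limit system has the solution
\[
X_\pm^0=E_\pm^{-1}Q_\pm^{-1}-I_d=\varphi_\pm E_\pm^{-1}N_\pm E_\pm.
\]
So for small $\eps$ the system \eqref{sys} has a unique solution, and $X_\pm\to X^0_\pm$ in $L^2$.

The function $\zeta^rM_\pm(\lambda_\pm+\eps\zeta)$ is holomorphic on the closed unit disc. Writing $G=(GM_\pm^{-1})M_\pm$, we see from \eqref{sys} that $X_\pm$ is a polynomial of degree at most $r$ in $1/\zeta$. Thus $G$ is rational, and $GM_\pm^{-1}$ is holomorphic on $|\lambda-\lambda_\pm|\leq\eps$. Since $G^\natural$ has the same form and also solves \eqref{sys}, we have $G^\natural=G$. Consequently,
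\[
A(\lambda):=(\lambda-\lambda_+)^r(\lambda-\lambda_-)^r\,G(\lambda)\Lambda(\lambda)
\]
is a monic polynomial of degree $2r+1$ with $A^\natural=A$.

\emph{Step 3: The relations.} The rational function $\det G=\det(GM_\pm^{-1})\det E$ has no poles, so it is identically one. Therefore $G^{-1}$ is holomorphic outside $\{\lambda_+,\lambda_-\}$, and $M_\pm G^{-1}$ is holomorphic at $\lambda_\pm$. Let $x$ be a row vector with $x\mathbf 1=0$. By \eqref{rank1} the polynomial $P(z):=x\Psi_\pm(z)\Delta(z)$ does not depend on the sign, and
\[
P(\e^\lambda)A(\lambda)^{-1}=\frac{(\e^\lambda-z_\pm)^r}{(\lambda-\lambda_+)^r(\lambda-\lambda_-)^r}\,xM_\pm(\lambda)G(\lambda)^{-1}
=\frac{x\Psi_\pm(\e^\lambda)E(\lambda)G(\lambda)^{-1}}{(\lambda-\lambda_+)^r(\lambda-\lambda_-)^r}.
\]
The middle expression is holomorphic at $\lambda_\pm$, and the last one outside $\{\lambda_+,\lambda_-\}$. So $P$ is a relation of degree at most $r+1$. As $\det(\Psi_+\Delta)\not\equiv0$, we get $d-1$ such relations which are independent over $\C[z]$.

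\emph{Step 4: The numerical range.} Let $\im\lambda\geq\pi$ and $\zeta=(\lambda-\lambda_+)/\eps$. Then $\im\zeta\geq1$, so $|\zeta-2i|\leq|\zeta|$ and $|\varphi_+(\zeta)|\leq2$. The two non-constant terms of $G(\lambda)$ are $O(\eps/|\lambda-\lambda_\pm|)$, and $|\lambda-i\pi|\leq|\lambda-\lambda_\pm|$. From $\Lambda(\lambda)=(\lambda-i\pi)I_d+\Lambda(i\pi)$ we get
\begin{equation}\label{GL}
G(\lambda)\Lambda(\lambda)=(\lambda-i\pi)I_d+\big(I_d+X_+^0(\zeta)\big)\Lambda(i\pi)+o(1)
\end{equation}
as $\eps\to0$, uniformly in $\im\lambda\geq\pi$. Write $\Lambda(i\pi)=iH$ with $H=\diag(\pi-\beta_j)$. By the choice of $\beta_j$ we have $H^{1/2}\Delta(-1)^{-1}=\diag(\e^{d+1-2j})$. Hence
\[
\big(I_d+X_+^0(\zeta)\big)\Lambda(i\pi)=iH^{1/2}\big(I_d+\varphi_+(\zeta)\widetilde N\big)H^{1/2},
\]
where $\widetilde N_{jl}=\e^{-2(j-l)}$ for $j>l$ and $\widetilde N_{jl}=0$ otherwise. Since $\|\widetilde N\|\leq1/(\e^2-1)<1/4$, \eqref{GL} yields for all unit vectors $y\in\C^d$
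\[
\im y^{\Hh}G(\lambda)\Lambda(\lambda)y\geq\tfrac12(\pi-\beta_d)-o(1).
\]
For small $\eps$, the set $W(A)$ therefore does not meet $\{\im\lambda\geq\pi\}$. It is compact, and it is symmetric about the real axis because $A^\natural=A$. Thus $\omega(A)<\pi$.
\end{proof}

Our last theorem shows that the constant in Corollary \ref{cor} is the best one which does not depend on $p$, already for bivariate processes.

\begin{theorem}\label{thm:sharp}
For every $c>\pi/2$ there is a $p_0$ with the following property. For all $p\geq p_0$, $d\geq2$ and $h>0$ there is a stable $A(\lambda)$ with $h\omega(A)<c$ and $\nu(A,h)>p$.
\end{theorem}

\begin{proof}
We may assume $c<\pi$ and $h=1$. Let $S:=\{|\im\lambda|<c\}$. By Lemmas \ref{lem:ind}(d) and \ref{lem:norm} it suffices to find a complex monic $A=A^\natural$ with $W(A)\subset S$ which has a non-zero relation of degree at most $p-1$. The relation will come from an eigenfunction of an integral operator. The inclusion $W(A)\subset S$ will hold because the eigenvalue stays above $1/2$.

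\emph{Step 1: A family of operators.} Write $\mathcal F\phi(s)=\int_\R\e^{is\xi}\phi(\xi)\,\dif\xi$. Let $\mathcal H$ be the Hilbert space of functions $\phi$ with finite norm $\|\cosh(c\xi)\phi(\xi)\|_{L^2(\R)}$. For $\phi\in\mathcal H$ the function $w_\phi(\lambda):=\int_\R\e^{i\lambda\xi}\phi(\xi)\,\dif\xi$ is holomorphic on $S$ and bounded on smaller strips. On the lines $\im\lambda=\pm c$ it has the $L^2$ boundary values $\mathcal F(\e^{\mp c\xi}\phi)$. Given a bounded continuous function $f$ on $\partial S$, define $\gamma_\pm\in L^2(\R)$ and $K_f\phi$ by
\[
\mathcal F\gamma_\pm(s)=f(s\pm ic)\,w_\phi(-s\mp ic),\qquad K_f\phi(\xi):=\frac{\e^{-(\pi-c)\xi}\gamma_+(\xi)+\e^{(\pi-c)\xi}\gamma_-(\xi)}{2\cosh(\pi\xi)}.
\]
Since $\cosh(c\xi)\e^{\pm(\pi-c)\xi}\leq2\cosh(\pi\xi)$, the operator $K_f$ is bounded on $\mathcal H$. It depends linearly on $f$, and its norm is at most a constant times $\sup_{\partial S}|f|$.

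The classical formula $\int_\R\e^{it\xi}/\cosh(\pi\xi)\,\dif\xi=1/\cosh(t/2)$, valid for $|\im t|<\pi$, gives for $\lambda\in S$ and $s\in\R$
\[
\int_\R\frac{\e^{i(\lambda-s)\xi}\,\e^{\mp(\pi-c)\xi}}{2\cosh(\pi\xi)}\,\dif\xi=\frac{\pm i}{2\sinh((s\pm ic-\lambda)/2)}.
\]
By Parseval's identity, with $\partial S$ positively oriented,
\begin{equation}\label{cauchy}
w_{K_f\phi}(\lambda)=\frac1{2\pi i}\int_{\partial S}\frac{f(\zeta)\,w_\phi(-\zeta)}{2\sinh((\zeta-\lambda)/2)}\,\dif\zeta,\qquad\lambda\in S.
\end{equation}

\emph{Step 2: An eigenvalue larger than $1/2$.} The weight
\[
\varrho(\xi):=\frac{\e^{(2c-\pi)\xi}}{2\cosh(\pi\xi)}
\]
is bounded and integrable, and $\varrho(0)=1/2$. The assumption $c>\pi/2$ gives $\varrho'(0)>0$. So there are $x_0>0$ and $\varrho_0>1/2$ with $\varrho\geq\varrho_0$ on $[x_0,2x_0]$. Let $\kappa$ be the Gamma density with shape $n$ and rate $\theta:=n/(3x_0)$. It concentrates at $3x_0$ as $n\to\infty$. We fix $n\in4\N$ so large that $\beta:=\theta-c>0$ and
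\begin{equation}\label{half}
\varrho_0\int_0^\infty\kappa(x)\Big(1-\frac{|x-3x_0|}{x_0}\Big)^+\dif x>\frac12.
\end{equation}
Define
\[
f_\infty(\lambda):=\frac{\theta^n}{(\lambda+i\beta)^n}\quad\text{for }\im\lambda\geq c,\qquad f_\infty(\lambda):=0\quad\text{for }\im\lambda\leq-c.
\]
Then $|f_\infty|\leq1$ and $f_\infty(s+ic)=\mathcal F\kappa(s)$. Let $\Gamma\psi(\xi):=\int_\R\kappa(\xi+\eta)\psi(\eta)\,\dif\eta$, a bounded operator on $L^2(\R)$. For $f=f_\infty$ we have $\gamma_+=\Gamma(\e^{c\xi}\phi)$ and $\gamma_-=0$. Thus $K_{f_\infty}=V_2V_1$ with the bounded operators
\[
V_1:\mathcal H\to L^2(\R),\quad\phi\mapsto\e^{c\xi}\phi,\qquad V_2:L^2(\R)\to\mathcal H,\quad\psi\mapsto\frac{\e^{-(\pi-c)\xi}}{2\cosh(\pi\xi)}\,\Gamma\psi,
\]
and $V_1V_2=\varrho\Gamma$. Two applications of Lemma \ref{lem:op}(b) show that $K_{f_\infty}$ has the same non-zero simple eigenvalues as $T:=\sqrt\varrho\,\Gamma\sqrt\varrho$.

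The operator $T$ is self-adjoint and Hilbert-Schmidt with a non-negative kernel, so $\tau:=\|T\|$ is an eigenvalue. As $\kappa>0$ on $(0,\infty)$, the kernel of $T^2$ is strictly positive, and $\tau$ is simple by Lemma \ref{lem:op}(a). The Rayleigh quotient of $T$ at $\varrho^{-1/2}1_{[x_0,2x_0]}$ is at least the left-hand side of \eqref{half}. Hence $K_{f_\infty}$ has the simple eigenvalue $\tau>1/2$.

\emph{Step 3: Rational approximation.} For $p>n$ put
\[
a_p(\lambda):=\tfrac12\big((\lambda+i\beta)^p+(\lambda-i\beta)^p\big),\qquad b_p^\pm(\lambda):=\tfrac12\theta^n(\lambda\pm i\beta)^{p-n},\qquad f_p:=b_p^+/a_p.
\]
The polynomial $a_p$ is real and monic. Its zeros $s_1,\ldots,s_p$ are real, simple and symmetric about $0$. Since $n$ is even, $f_p(-\lambda)=b_p^-(\lambda)/a_p(\lambda)=\overline{f_p(\bar\lambda)}$. Let $\im\lambda\geq c$ and $v:=(\lambda-i\beta)/(\lambda+i\beta)$. Then $1-|v|\geq2\beta c/|\lambda+i\beta|^2$ and
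\[
f_p(\lambda)-f_\infty(\lambda)=-\frac{f_\infty(\lambda)v^p}{1+v^p},\qquad f_p(-\lambda)=\frac{f_\infty(\lambda)v^{p-n}}{1+v^p}.
\]
Both expressions are bounded in modulus by $\theta^n(2\beta c)^{-1}|v|^{p-n}|\lambda+i\beta|^{2-n}$. As $n\geq4$, it follows that
\begin{equation}\label{unif}
f_p\to f_\infty\quad\text{uniformly on }\C\setminus S\text{ as }p\to\infty.
\end{equation}
So $K_{f_p}\to K_{f_\infty}$ in norm. By Lemma \ref{lem:op}(c), for large $p$ the spectrum of $K_{f_p}$ near $\tau$ consists of one eigenvalue $\tau_p$, and $\tau_p\to\tau$. Because $f_p(-\bar\lambda)=\overline{f_p(\lambda)}$, the operator $K_{f_p}$ maps real functions to real functions. Its spectrum is thus symmetric about the real axis, and $\tau_p$ is real.

\emph{Step 4: The polynomial $A(\lambda)$.} With the unit vectors $e_1,e_d\in\R^d$ define
\[
A(\lambda):=a_p(\lambda)I_d-\tau_p^{-1}\big(b_p^-(\lambda)e_1e_d^{\T}+b_p^+(\lambda)e_de_1^{\T}\big).
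\]
This polynomial is monic of degree $p$, and $A^\natural=A$ since $\tau_p$ is real. For $\lambda\notin S$ and $\|x\|=1$ we use $|x_1x_d|\leq1/2$ and \eqref{unif} to obtain
\[
\Big|\frac{x^{\Hh}A(\lambda)x}{a_p(\lambda)}-1\Big|\leq\frac{|f_p(\lambda)|+|f_p(-\lambda)|}{2\tau_p}\leq\frac1{2\tau}+o(1),
\]
uniformly in $\lambda$, $x$ and $d$. As $\tau>1/2$, we have $W(A)\subset S$ for all large $p$.

\emph{Step 5: The relation.} Let $K_{f_p}\phi=\tau_p\phi$ with $\phi\neq0$, and put $w:=w_\phi$. We evaluate \eqref{cauchy} by the residue theorem, first on slightly smaller strips and then passing to the $L^2$ boundary values. The kernel decays exponentially, and since $c<\pi$ its only pole in the closed strip is $\zeta=\lambda$. This gives
\[
w(\lambda)-\tau_p^{-1}f_p(\lambda)w(-\lambda)=\sum_{j=1}^p\frac{c_j}{\sinh((\lambda-s_j)/2)}=:F(\lambda),\qquad\lambda\in S\setminus\{s_1,\ldots,s_p\},
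\]
with constants $c_j\in\C$. By the symmetry of the $s_j$, the function $F(-\lambda)$ is a sum of the same form. Let $\chi(z):=\prod_{j=1}^p(z-\e^{s_j})$. Since $1/\sinh((\lambda-s)/2)=2\e^{(\lambda+s)/2}/(\e^\lambda-\e^s)$, there is a row polynomial $P$ of degree at most $p-1$ with
\[
F(\lambda)e_1^{\T}+F(-\lambda)e_d^{\T}=\e^{\lambda/2}P(\e^\lambda)/\chi(\e^\lambda).
\]
The left-hand side equals $g(\lambda)A(\lambda)/a_p(\lambda)$, where $g(\lambda):=w(\lambda)e_1^{\T}+w(-\lambda)e_d^{\T}$. Therefore
\[
P(\e^\lambda)A(\lambda)^{-1}=\e^{-\lambda/2}\,\frac{\chi(\e^\lambda)}{a_p(\lambda)}\,g(\lambda)
\]
is holomorphic on $S$ and not identically zero. As $\sigma(A)\subset W(A)\subset S$, the left-hand side is entire. So $P$ is a non-zero relation, which completes the proof.
\end{proof}

\begin{remark}
For $d,p\geq2$ let $c_{p,d}$ be the infimum of $h\omega(A)$ over all real $A(\lambda)$ and $h>0$ for which $O_p$ is singular. Our results show that
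\[
c_{2,d}=\pi,\qquad\frac\pi2\leq c_{p,d}<\pi\quad\text{for }p\geq3,\qquad\lim_{p\to\infty}\,\sup_{d\geq2}c_{p,d}=\frac\pi2,
\]
where $c_{2,d}\leq\pi$ follows from $A(\lambda)=(\lambda^2+\pi^2)I_d$ and $h=1$. We have not determined $c_{p,d}$ for fixed $p\geq3$. For even $p\geq4$, the upper and lower bounds on the largest order under the Nyquist condition differ by $d-1$, and we do not claim that Theorem \ref{thm:main} is sharp for $k\geq3$.
\end{remark}

\end{document}
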